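\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\nrm}[1]{\left\lVert#1\right\rVert}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Enc}{Enc}
\DeclareMathOperator{\tg}{tag}
\DeclareMathOperator{\rec}{rec}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Near-optimal quantum communication lower bounds\\ for general-sum games}
\author{Claude}
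\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that quantum communication gives no polynomial advantage for finding Nash equilibria.
There is a constant $\eps>0$ such that two players, each knowing their own $n\times n$ payoff matrix, must exchange $n^2/2^{\cO(\sqrt{\log n})}$ qubits to find an $\eps$-approximate equilibrium, even with unlimited entanglement and any number of rounds.
This nearly matches the cost of sending a whole matrix.
It follows that the sublinear quantum algorithms for zero-sum games have no analogue for general games, even if each matrix is preprocessed arbitrarily and Gibbs sampling has unit cost.
The proof hides a long path in a polynomially larger space of keys, using locally computable extractors.
The same method gives a total function on $N$-bit inputs with nondeterministic communication complexity $\cO(\log N)$ and quantum communication complexity $\Omega(N)$.
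\end{abstract}

\section{Introduction}
A \emph{bimatrix game} is given by two matrices $A,B\in[-1,1]^{n\times n}$.
Alice chooses a row $i$ and Bob a column $j$, after which they earn $A_{ij}$ and $B_{ij}$ respectively.
A pair $(x,y)$ of probability distributions on the rows and the columns is an \emph{$\eps$-Nash equilibrium} if
\[
  x^TAy\ \geq\ \max_i\,(Ay)_i-\eps
  \qquad\text{and}\qquad
  x^TBy\ \geq\ \max_j\,(B^Tx)_j-\eps .
\]
The game is \emph{zero-sum} if $B=-A$, and we say \emph{general-sum} when no relation is assumed.

Zero-sum games can be solved while reading very little of the input.
The algorithm of Grigoriadis and Khachiyan~\cite{GK95} draws $\cO(\log(n)/\eps^2)$ samples from Gibbs distributions of sparse combinations of rows or columns, at a total cost of $\tO(n/\eps^2)$ queries.
Van Apeldoorn and Gily\'en~\cite{vAG19} implemented it with $\tO(\sqrt n/\eps^3)$ quantum queries, and with $\tO(\sqrt s/\eps^{3.5})$ queries for $s$-sparse matrices; see also~\cite{LCW19}.
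Later work improved the dependence on $\eps$~\cite{BGJST23,GJLW23} and carried the $\sqrt n$ scaling over to correlated equilibria of general-sum games~\cite{LWZ25}.
This raises the question whether such techniques, or any others, speed up the search for \emph{Nash} equilibria of general-sum games.

The answer might depend on the input model, since quantum algorithms are often given data structures, block-encodings or state preparation oracles.
Communication complexity treats all of these at once: Alice knows $A$, Bob knows $B$, and local computation is free.
It is also the standard model for how quickly players who know only their own payoffs can reach an equilibrium~\cite{CS04,HM10}.
For constant $\eps$ there is a trivial protocol with $\cO(n^2)$ bits.
Babichenko and Rubinstein~\cite{BR17} proved a randomized lower bound of $n^{\Omega(1)}$ for a small constant $\eps$, and G\"o\"os and Rubinstein~\cite{GR18} raised it to $n^{2-o(1)}$.

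These results leave room for a quadratic quantum speed-up.
The games of~\cite{GR18} encode the search for the end of a path among at most $n^2$ cheaply testable vertices, and distributed Grover search~\cite{BCW98} solves that problem with $\tO(n)$ qubits.
No general theorem is known that lifts quantum query lower bounds to quantum communication, and we know of no earlier superlinear quantum communication lower bound for approximate Nash equilibria.
We prove that for some constant $\eps>0$ every entanglement-assisted protocol needs
\[
  n^2/2^{\cO(\sqrt{\log n})}
\]
qubits (Theorem~\ref{thm:main}).
The same bound then holds for the number of calls to \emph{any} oracles on polylogarithmically many qubits that each depend on only one of the two matrices (Corollary~\ref{cor:oracles}).
This includes the Gibbs samplers of which $\cO(\log n)$ calls solve a zero-sum game.
Our $\eps$ is very small, and some smallness is necessary: for payoffs in $[0,1]$, error $0.382$ is achievable with polylogarithmic communication~\cite{CDF19}.
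We do not know whether the factor $2^{\cO(\sqrt{\log n})}$ can be removed.

In Section~\ref{sec:line} we define the \emph{hidden line problem}.
The inputs store a doubly linked list of length $n^{2-o(1)}$, whose elements are named by keys from a polynomially larger set, so that Grover search over keys is too slow.
A key selects a few small submatrices of each input, and the pointers are linear functions of these submatrices.
This is the sample-then-extract idea from bounded-storage cryptography~\cite{NZ96,Vad04}, arranged so that a game can evaluate it.

In Section~\ref{sec:quantum} we show that a short protocol cannot notice when additional lines are planted, and that four intertwined lines encode the inner product function.
The first step combines extraction against quantum side information, in the spirit of~\cite{KT08,BRW08}, with the quantum cut-and-paste argument~\cite{JRS03,NT17}.
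The closest precedents are~\cite{ABT19,SdW19}, where cut-and-paste is combined with a Shearer-type inequality for an OR of equalities.
Extractors make the leakage an arbitrarily small inverse polynomial, so the usual loss in the number of rounds costs us nothing.
As a by-product we separate nondeterministic from quantum communication by $\cO(\log N)$ versus $\Omega(N)$ (Theorem~\ref{thm:nondet}).
The best earlier separation we know of is $\cO(\log N)$ versus $\Omega(N^{1-\delta})$ for each fixed $\delta>0$, due to Sherstov~\cite{She22}.

In Section~\ref{sec:reduction} we reduce the hidden line problem to finding an equilibrium.
As in~\cite{HPV89,Rub16,BR17,GR18} the line becomes a Brouwer function, and as in~\cite{GR18} an address is split between the actions of the two players.
Our keys do not fit even in a pair of actions, so we give a new, self-contained construction.

\paragraph{Notation.}
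Logarithms are binary, $[n]=\{1,\dots,n\}$ and $(s)_+=\max(s,0)$.
We write $|u|$ for Hamming weight and $\nrm{\cdot}_1$ for both the $\ell_1$-norm and the trace norm.
Bit strings are added over $\F_2$.
Constants in $\cO(\cdot)$ are absolute, $\tO(\cdot)$ hides polylogarithmic factors, and size parameters are assumed to be sufficiently large.

\paragraph{Computational model.}
The players share an arbitrary finite-dimensional state that is independent of the inputs, and they send messages in turn.
The cost is the total number of qubits sent.
We defer measurements, so each step is a unitary controlled on the sender's input register.
A protocol finds an equilibrium if Alice outputs $x$ and Bob outputs $y$; neither has to learn the other's strategy.
For the problems of Sections~\ref{sec:line} and~\ref{sec:quantum}, the answer is obtained by measuring part of the last message.

\section{The hidden line problem}\label{sec:line}
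Let $m$ be a power of two; eventually $n$ will be slightly larger than $m^2$.
A \emph{word} is an element of $\Sigma=\{0,1\}^{\log m}$.
Put $K=64$ and $k=8K$, let $L$ be the largest even integer with $2KL^2\leq\log m$, and put $D=L^2$ and $h=D/2$.

A \emph{table} is a binary matrix whose rows and columns are both indexed by $[L]\times\Sigma^2$.
Fix a map $g=(g_1,\dots,g_L)\colon\Sigma^2\to\Sigma^L$.
A \emph{subkey} $w=(w_1,\dots,w_4)\in(\Sigma^2)^4$ selects the rows $(i,g_i(w_1),g_i(w_2))$ and the columns $(j,g_j(w_3),g_j(w_4))$, for $i,j\in[L]$.
We call the resulting $L\times L$ submatrix the \emph{window} of $w$.

\begin{lemma}\label{lem:window}
There are a map $g$ and an integer $N_0$ with $m^4/2^{\cO(\sqrt{\log m})}\leq N_0\leq m^4$ such that the following holds.
For every set $E$ of at most $N_0$ cells, the window of a uniformly random subkey has at least $D/40$ cells in $E$ with probability at most $4/m$.
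\end{lemma}
\begin{proof}
Define $\delta$ by $2^L(D\delta)^{L/160}=1/(4m^2)$, so that $\delta=2^{-\cO(\sqrt{\log m})}$.
For a set $F\subseteq\Sigma$ of density at most $D\delta$, call $u\in\Sigma^2$ \emph{bad} if $g_i(u)\in F$ for at least $L/160$ indices $i$.
For random $g$, each $u$ is independently bad with probability at most $1/(4m^2)$.
Hence $m$ or more are bad with probability at most $\binom{m^2}{m}(4m^2)^{-m}\leq4^{-m}$.
There are at most $2^m$ sets $F$, so we can fix $g$ such that for every $F$ at most a $1/m$ fraction of $\Sigma^2$ is bad.

Let $N_0=\lfloor\delta^4m^4/2\rfloor$, and let $E'\subseteq\Sigma^4$ be obtained from $E$ by forgetting the indices $i,j$.
Call a prefix in $\Sigma^r$ \emph{heavy} if at least a $\delta^{4-r}$ fraction of its completions lie in $E'$, and \emph{light} otherwise.
The empty prefix is light and the elements of $E'$ are heavy.
At most a $\delta$ fraction of the one-word extensions of a light prefix are heavy.

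Reveal $w_1,\dots,w_4$ in order.
Each step extends the prefix of each of the $D$ cells of the window by one word.
Before a step, let $F$ be the set of words that would make one of the current light prefixes heavy.
It has density at most $D\delta$, so except with probability $1/m$ fewer than $L\cdot L/160$ cells turn from light to heavy in this step.
Summing over the four steps gives the claim.
\end{proof}

Fix $H\in\F_2^{h\times D}$ with $|c^TH|\geq D/10$ for all nonzero $c\in\F_2^h$.
A random matrix works, because at most $2^{0.47D}$ strings have weight below $D/10$.
For $s\in\F_2^h$ let
\[
  \nrm{s}_H=\min\{|u|/D:\ Hu=s\}.
\]
This satisfies the triangle inequality, and at most $2^{D/4}$ vectors have $\nrm{s}_H\leq1/25$.
A greedy choice therefore gives a map $\Enc\colon\{0,1\}^{D/4}\to\F_2^h$ whose values are pairwise more than $1/25$ apart.

A \emph{layer} is a $K$-tuple of tables.
A \emph{key} is a $K$-tuple of subkeys, that is, an element of $\Sigma^k$.
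For a layer $X$ and a key $z$, take the window of the $i$-th subkey in the $i$-th table, and let $X[z]\in\F_2^D$ be the sum of these $K$ windows.
We define the linear map
\[
  \phi_z(X)=H\,X[z]\in\F_2^h .
\]

\begin{definition}[Spread family]
A family of linear maps $\phi_z\colon\F_2^d\to\F_2^h$ is \emph{$(\Delta,\beta)$-spread} if there is an integer $p\geq1$ such that, for every nonzero $c\in\F_2^h$ and independent uniform $z_1,\dots,z_{2p}$,
\[
  \Pr\big[c^T\phi_{z_1}+\dots+c^T\phi_{z_{2p}}=0\big]\leq2^{-\Delta}\beta^{2p}.
\]
\end{definition}

\begin{lemma}\label{lem:spread}
Let $p=\lfloor N_0/(2D)\rfloor$.
The family above is $(p,\,2(64/m)^{16})$-spread.
Moreover, for $J\leq2p$ independent uniform keys, the map $(\phi_{z_1},\dots,\phi_{z_J})$ is surjective except with probability $J(4/m)^K$.
\end{lemma}
\begin{proof}
Consider one table, and call a key \emph{crowded} if at least $D/40$ cells of its window lie in the windows of earlier keys.
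By Lemma~\ref{lem:window} this has probability at most $4/m$, whatever the earlier keys are.

In this table each functional $c^T\phi_{z_i}$ involves $w=|c^TH|\geq D/10$ cells.
If the $2p$ functionals sum to zero, then every cell involved occurs at least twice, so at least $pw$ of the $2pw$ occurrences are repetitions.
An uncrowded key contributes at most $w/4$ repetitions, and hence at least $p/2$ keys are crowded.
This has probability at most $2^{2p}(4/m)^{p/2}=(64/m)^{p/2}$.
The $K$ tables use independent subkeys, so the total probability is at most $(64/m)^{32p}$, which proves the first claim.

If $z_i$ is uncrowded in some table, then for each $c\neq0$ the functional $c^T\phi_{z_i}$ involves a cell that no earlier key uses.
The second claim follows by a union bound over $i$.
\end{proof}

An input $U=(U^1,\dots,U^\Lambda)$ will consist of $\Lambda$ layers.
We write $\Phi_z(U)=(\phi_z(U^\ell))_{\ell\in[\Lambda]}$, and $\Phi_{\bz}=(\Phi_{z_1},\dots,\Phi_{z_J})$ for a tuple $\bz$ of keys.
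A \emph{line} is a sequence of keys $v_0,\dots,v_T$, with the convention that $v_t=v_0$ for $t<0$ and $v_t=v_T$ for $t>T$.
The \emph{record} $\rec(v_t)$ has one element of $\F_2^h$ for each layer:
\begin{itemize}[itemsep=0mm]
\item \emph{Pointer layers.} Each word of $v_{t-1}$ and of $v_{t+1}$ is cut into $\lceil4\log(m)/D\rceil$ pieces of $D/4$ bits, padding with zeros. Each piece is encoded by $\Enc$ in a layer of its own.
\item \emph{A parity layer}, which holds the encoding of $t\bmod2$.
\item \emph{Check layers}, of which there are $\lceil8(k+1)\log(m)/D\rceil$. Check layer $\ell$ holds $\tg_\ell(v_t)$.
\end{itemize}
To define the tags, identify $\F_2^h$ with the field $\F_{2^h}$ and choose independent uniformly random functions $r_{\ell,j}\colon\Sigma\to\F_{2^h}$.
For a key $z$ with words $z(1),\dots,z(k)$ we put $\tg_\ell(z)=\prod_{j=1}^k r_{\ell,j}(z(j))$.

Since $D=\Theta(\log m)$, we have $\Lambda=\cO(1)$.
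Let $T$ be the largest even integer with $4(T+1)h\Lambda\leq p/2$, for $p$ as in Lemma~\ref{lem:spread}.
Then
\begin{equation}\label{eq:T}
  m^4/2^{\cO(\sqrt{\log m})}\leq T\leq m^4 .
\end{equation}

\begin{definition}[Hidden line problem]
For $\nu\in\{1,4\}$ the distribution $\mu_\nu$ is generated as follows.
Choose the tags, and $\nu$ lines of independent uniform keys.
For each key $v$ on these lines choose a uniform \emph{share} $a_v\in\F_2^{h\Lambda}$.
Alice gets a uniform $U$ with $\Phi_v(U)=a_v$ for all $v$, and Bob independently gets a uniform $V$ with $\Phi_v(V)=a_v+\rec(v)$ for all $v$.
If the joint map $(\Phi_v)_v$ is not surjective, we call the instance \emph{degenerate} and set $U=V=0$ instead.
Both players are told the tag functions and the start $v_0$ of the first line.
They must output its end $v_T$.
\end{definition}

By Lemma~\ref{lem:spread} degenerate instances have probability $o(1)$.
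In the other instances all keys on the lines are distinct, and $U+V$ is uniform subject to $\Phi_v(U+V)=\rec(v)$.
Call an instance of $\mu_1$ \emph{clean} if it is not degenerate and every key $z$ off the line has a check layer $\ell$ with
\[
  \nrm{\phi_z(U^\ell+V^\ell)+\tg_\ell(z)}_H>1/25 .
\]

\begin{lemma}\label{lem:clean}
An instance drawn from $\mu_1$ is clean with probability $1-o(1)$.
\end{lemma}
\begin{proof}
Fix a non-degenerate line, a key $z$ off it, and a check layer, whose index we drop.
Let $s=\phi_z(U+V)+\tg(z)$ and $c\neq0$.
If $c^T\phi_z$ is not of the form $\sum_tc_t^T\phi_{v_t}$, then $\E(-1)^{c^Ts}=0$.
Otherwise
\[
  c^Ts=c^T\tg(z)+\sum_tc_t^T\tg(v_t)=\tr\Big(\hat c\,\tg(z)+\sum_t\hat c_t\,\tg(v_t)\Big),
\]
where $\tr$ is the field trace, and the field elements $\hat c\neq0$ and $\hat c_t$ do not depend on the tags.
Write the argument of the trace as $\sum_{a\in\Sigma}r_1(a)Q_a$, where $Q_a$ is a polynomial of degree at most $k-1$ in the values of $r_2,\dots,r_k$.
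The polynomial $Q_{z(1)}$ is nonzero, since no $v_t$ contributes the same monomial as $z$.
Averaging $(-1)^{c^Ts}$ over $r_1$ gives $0$ unless all $Q_a$ vanish.
So the Schwartz--Zippel lemma gives $|\E(-1)^{c^Ts}|\leq(k-1)2^{-h}$.

By Fourier inversion, $s$ takes each value with probability at most $k2^{-h}$.
Hence $\nrm{s}_H\leq1/25$ with probability at most $k2^{-D/4}\leq2^{-D/8}$.
The check layers are independent, so this happens in all of them with probability at most $m^{-k-1}$.
There are only $m^k$ keys.
\end{proof}

\section{Quantum lower bound}\label{sec:quantum}
We would like to compare one line with four.
The difficulty is that the extra constraints involve both inputs, and that their right-hand sides depend on the secret keys themselves.
Conditioning on the shares removes both problems.
Each player's input is then conditioned on the outputs of an extractor taking uniformly random values, which the other player cannot notice.
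Cut-and-paste shows that making the two changes together is not noticed either.

\subsection{Technical lemmas}
We use one result from communication complexity without proof.

\begin{theorem}[Inner product~\cite{CDNT98}]\label{thm:IP}
An entanglement-assisted protocol that computes $\sum_iu_iu_i'\bmod2$ for all $u,u'\in\{0,1\}^t$, with error probability at most a constant below $1/2$, uses $\Omega(t)$ qubits.
\end{theorem}

The next lemma is a form of the cut-and-paste lemma of~\cite{JRS03,NT17}; we include its short proof.
Fix a protocol with $R$ messages, and two pure states, numbered $0$ and $1$, for each input register.
Let $\psi_r^{ij}$ be the global pure state after message $r$ when Alice starts with state $i$ and Bob with state $j$.
The \emph{receiver's view} is the reduced state of the receiver's registers together with this message.

\begin{lemma}[Cut-and-paste]\label{lem:paste}
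Let $\delta_r$ be the trace norm of the difference between the receiver's views in $\psi^{00}_r$ and in the run where only the sender of message $r$ has state $1$.
Then the output distributions in $\psi_R^{00}$ and $\psi_R^{11}$ are at total variation distance at most $2\sum_r\sqrt{\delta_r}$.
\end{lemma}
\begin{proof}
Say Alice sends the odd messages, and put $\alpha_r=\sqrt{\delta_r}$.
By Uhlmann's theorem and the Fuchs--van de Graaf inequality, there is a unitary $Q_r$ on the sender's private registers such that $Q_r\psi_r^{00}$ is within $\alpha_r$ of $\psi_r^{10}$ for odd $r$, and of $\psi_r^{01}$ for even $r$.
Let $Q_0$ map Bob's input state $0$ to his state $1$, and let $\alpha_0=0$.
Put $d_r=\nrm{Q_r\psi_r^{01}-\psi_r^{11}}$ for odd $r$ and $d_r=\nrm{Q_r\psi_r^{10}-\psi_r^{11}}$ for even $r$, so that $d_0=0$.

Let $r$ be odd; the even case is symmetric.
The unitary $Q_{r-1}$ commutes with $Q_r$ and with Alice's step $r$.
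Therefore consecutive vectors in the list
\[
  Q_r\psi_r^{01},\qquad Q_{r-1}Q_r\psi_r^{00},\qquad Q_{r-1}\psi_r^{10},\qquad\psi_r^{11}
\]
are within $\alpha_{r-1}$, $\alpha_r$ and $d_{r-1}$ of each other.
It follows that $d_r\leq d_{r-1}+\alpha_{r-1}+\alpha_r$, and that
$\nrm{Q_{R-1}Q_R\psi_R^{00}-\psi_R^{11}}\leq\alpha_R+d_{R-1}\leq2\sum_r\alpha_r$.
Neither $Q_{R-1}$ nor $Q_R$ acts on the last message.
\end{proof}

The joint state of a classical string $U$ and a quantum register $E$ can be written as $\E_u[\proj{u}\otimes F(u)]$, where $u$ is uniform, $F(u)\succeq0$ and $\E_u\Tr F(u)=1$.
We say that $U$ has \emph{deficiency} at most $\Delta$ given $E$ if there is a state $\sigma$ with $F(u)\preceq2^\Delta\sigma$ for all $u$.
In other words, its conditional min-entropy is within $\Delta$ of its length.

\begin{lemma}[Extraction]\label{lem:extract}
Let $\phi$ be $(\Delta,\beta)$-spread, and let $U=(U^1,\dots,U^\Lambda)$ have deficiency at most $\Delta-Jh$ given $E$.
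For a tuple $\bz$ of $J$ keys let $\rho^{\bz}_{SE}$ be the joint state of $S=\Phi_{\bz}(U)$ and $E$.
If the keys are independent and uniform, then
\[
  \E_{\bz}\nrm{\rho^{\bz}_{SE}-2^{-Jh\Lambda}I\otimes\rho_E}_1\leq J\Lambda2^h\beta .
\]
\end{lemma}
\begin{proof}
First take one layer and one key, and assume only deficiency $\Delta$.
For $c\neq0$ put $\hat F_z(c)=\E_u(-1)^{c^T\phi_z(u)}F(u)$.
Choose Hermitian unitaries $M_z$ with $\Tr(M_z\hat F_z(c))=\lVert\hat F_z(c)\rVert_1$, and let $M(u)=\E_z(-1)^{c^T\phi_z(u)}M_z$.
By Jensen's inequality,
\[
  \big(\E_z\lVert\hat F_z(c)\rVert_1\big)^{2p}
  =\big(\E_u\Tr[F(u)M(u)]\big)^{2p}
  \leq\E_u\Tr[F(u)M(u)^{2p}]
  \leq2^\Delta\Tr\big[\sigma\,\E_uM(u)^{2p}\big].
\]
When we expand $M(u)^{2p}$ and average over $u$, only tuples of keys with $\sum_ic^T\phi_{z_i}=0$ survive, and each contributes a unitary.
So the right-hand side is at most $\beta^{2p}$.
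By Fourier inversion the distance in the lemma is at most $\sum_{c\neq0}\lVert\hat F_z(c)\rVert_1$, which has mean at most $2^h\beta$.

In general, order the $J\Lambda$ outputs $\phi_{z_j}(U^\ell)$ first by $\ell$ and then by $j$.
For a given $(\ell,j)$, fix the keys other than $z_j$.
Let $E'$ consist of $E$, the layers $U^{<\ell}$, and the values $s=(\phi_{z_i}(U^\ell))_{i<j}$.
The pair $(U^\ell,E')$ is described by
\[
  F'(u^\ell)=\E_{u^{<\ell},u^{>\ell}}\big[F(u)\otimes\proj{u^{<\ell}}\big]\otimes\proj{s}\ \preceq\ 2^{\Delta}\sigma\otimes\omega,
\]
where $\omega$ is maximally mixed, and $F'$ does not depend on $z_j$.
By the first part, this output is on average within $2^h\beta$ of being uniform and independent of $E'$.
All earlier outputs are functions of $E'$, so the triangle inequality finishes the proof.
\end{proof}

\subsection{Hidden constraints}

\begin{lemma}[Planted constraints are not noticed]\label{lem:hide}
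Let $\phi$ be $(\Delta,\beta)$-spread, let $\mathcal A,\mathcal B\subseteq(\F_2^d)^\Lambda$ be affine subspaces of codimension at most $\Delta_0$, and consider a protocol with $q$ qubits, where $2q+\Delta_0+Jh\leq\Delta$.
Let $\bz$ consist of $J$ independent uniform keys, and let $\delta$ be the probability that $\Phi_{\bz}$ fails to be surjective on $\mathcal A$ or on $\mathcal B$.
For an arbitrary function $y(\bz)\in\F_2^{Jh\Lambda}$, compare the following inputs:
\begin{enumerate}[label=(\roman*),itemsep=0mm]
\item $(U,V)$ is uniform in $\mathcal A\times\mathcal B$;
\item $(U,V)$ is uniform in $\mathcal A\times\mathcal B$ subject to $\Phi_{\bz}(U+V)=y(\bz)$, and arbitrary if surjectivity fails.
\end{enumerate}
The two output distributions are at total variation distance at most $\delta+2q\sqrt{J\Lambda2^h\beta}$.
\end{lemma}
\begin{proof}
Fix $\bz$ for which surjectivity holds.
In case~(ii) each of $a=\Phi_{\bz}(U)$ and $b=\Phi_{\bz}(V)$ is uniform, and given these values $U$ and $V$ are independent.
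Let Alice's state $0$ be the uniform superposition over $\mathcal A$, and her state $1$ the uniform superposition over $\mathcal A\cap\Phi_{\bz}^{-1}(a)$.
Define Bob's states likewise from $\mathcal B$ and $b$.
Inputs are used only as controls, so the run $00$ has output distribution~(i), and the run $11$ has output distribution~(ii) conditioned on $\bz$ and $a$.

Suppose Alice sends message $r$.
Let $\rho_u$ be Bob's view when she has the classical input $u$ and he has state $0$.
We claim that $\rho_u\preceq4^q\sigma$ for a state $\sigma$ independent of $u$.
Initially his state is independent of $u$, and his own steps preserve such an inequality.
Each qubit $C$ that he receives costs a factor $4$, because averaging over the Pauli operators on $C$ shows that $\rho_{BC}\preceq4\,\rho_B\otimes I/2$.

Thus in the run $00$ the string $U$ has deficiency at most $2q+\Delta_0$ given Bob's view, and this joint state does not depend on $\bz$.
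His view in the run $10$ is the same view conditioned on $\Phi_{\bz}(U)=a$.
If we set $\delta_r=0$ when surjectivity fails, Lemma~\ref{lem:extract} gives $\E_{\bz,a}\delta_r\leq J\Lambda2^h\beta$.
The same holds for Bob's messages, since $b$ is uniform as well.
There are at most $q$ messages, so Lemma~\ref{lem:paste} and concavity of the square root give the bound.
\end{proof}

The case of a single key already shows that short certificates need not give any quantum saving.

\begin{theorem}\label{thm:nondet}
There is a total function $\{0,1\}^N\times\{0,1\}^N\to\{0,1\}$ with nondeterministic communication complexity $\cO(\log N)$ and entanglement-assisted quantum communication complexity $\Omega(N)$.
\end{theorem}
\begin{proof}
In this proof only, let $d=2^h$, $p=\lfloor d/(20h)\rfloor$ and $\Lambda=22$; by padding we may assume $N=22d$.
Choose $d^{21}$ independent uniform linear maps $\phi_z\colon\F_2^d\to\F_2^h$.
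Among $2p$ uniform keys, every key occurs an even number of times with probability at most $(2p/d^{21})^p\leq d^{-20p}$.
For any other tuple and any $c\neq0$, the sum $\sum_ic^T\phi_{z_i}$ vanishes with probability $2^{-d}\leq d^{-20p}$ over the choice of the family.
Summing over $c$ and using Markov's inequality, we can fix a family of surjective maps for which all probabilities in the definition of spread are at most $4d\cdot d^{-20p}\leq d^{-19p}$.
This family is $(ph,d^{-9})$-spread.

Accept $(U,V)$ if $\Phi_z(U)=\Phi_z(V)$ for some $z$.
The key and the common value form a certificate of $43h$ bits.
Uniform inputs are accepted with probability at most $d^{21}/d^{22}$, whereas inputs conditioned on $\Phi_z(U+V)=0$ for a random $z$ are always accepted.
By Lemma~\ref{lem:hide}, a protocol with $q\leq(p-1)h/2$ qubits distinguishes these cases with advantage $o(1)$, and $(p-1)h/2=\Omega(N)$.
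\end{proof}

\subsection{Hidden lines}
We return to the parameters of Section~\ref{sec:line}.
The idea of encoding a computation in the crossings of parallel paths is familiar from the no-fast-forwarding theorem~\cite{BACS07}.

\begin{theorem}\label{thm:line}
A protocol that solves the hidden line problem with probability at least $3/5$ under $\mu_1$ uses $\Omega(T)$ qubits.
\end{theorem}
\begin{proof}
We may assume that the protocol uses $q\leq T$ qubits.
Fix the tags, a non-degenerate first line and its shares.
These determine the correct answer, and affine subspaces $\mathcal A,\mathcal B$ of codimension $\Delta_0=(T+1)h\Lambda$.
Let $\bz$ be the $J=3(T+1)$ keys of the other three lines, and $y(\bz)$ their records.
Cases~(i) and~(ii) of Lemma~\ref{lem:hide} are now the conditional versions of $\mu_1$ and $\mu_4$.
We have $2q+\Delta_0+Jh\leq p$ by the choice of $T$.
By Lemma~\ref{lem:spread} the average of $\delta$ is $o(1)$, and since $2^h\leq m$,
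\[
  2q\sqrt{J\Lambda2^h\beta}=\cO\big(m^4\sqrt{m^4\cdot m\cdot m^{-16}}\big)=o(1).
\]
So the protocol also succeeds under $\mu_4$, with probability at least $3/5-o(1)$.

Now let Alice hold $u\in\{0,1\}^{T/2}$ and Bob $u'\in\{0,1\}^{T/2}$.
With $u_0=0$, define permutations of $\F_2^2$ by
\[
  \pi_{2i-1}(b,c)=(b,\ c+u_i+u_{i-1}),\qquad\pi_{2i}(b,c)=(b+cu_i',\ c).
\]
Alice knows the odd ones and Bob the even ones, and the first coordinate of $\pi_T\cdots\pi_1(0,0)$ is $\sum_iu_iu_i'$.
With shared randomness the players choose tags and independent uniform keys $z_{t,\omega}$ for $0\leq t\leq T$ and $\omega\in\F_2^2$.
Linking $z_{t-1,\omega}$ to $z_{t,\pi_t(\omega)}$ gives four lines, the first of which starts at $z_{0,(0,0)}$.

In the record of $z_{t,\omega}$, each layer depends on at most one of $\pi_t$ and $\pi_{t+1}$, so its content is known to at least one player.
For each such layer the players draw a shared uniform mask.
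One player who knows the content takes the mask plus the content, and the other takes the mask.
They then sample $U$ and $V$ locally, subject to $\Phi_{z_{t,\omega}}$ having these values, or set $U=V=0$ if the keys are degenerate.

For every fixed $(u,u')$ this produces exactly $\mu_4$, without communication.
When the keys are distinct, the end of the first line reveals the inner product.
Theorem~\ref{thm:IP} gives $q=\Omega(T)$.
\end{proof}

\section{Reduction of hidden lines to general-sum games}\label{sec:reduction}
In this section we turn a clean instance into a game all of whose approximate equilibria reveal $v_T$.
There are four steps:
\begin{enumerate}[itemsep=0mm]
\item Simulate a constant number of interacting agents by two players.
\item Let the agents look up the record of a key.
\item Define a Brouwer function whose approximate fixed points all lie near the end of the line.
\item Let the agents solve its fixed point equation.
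\end{enumerate}

\paragraph{Networks of agents.}
A \emph{network} is a set of agents, each on Alice's or Bob's side and each with a finite set of actions.
The payoff of an agent is a sum of terms, one for each agent on the other side, where a term depends only on the two actions involved.
A \emph{profile} assigns an independent mixed strategy to every agent.
It is \emph{$\xi$-stable} if every action played with positive probability is within $\xi$ of a best response.
The following simulation is standard~\cite{DGP09,CDT09}.

\begin{lemma}\label{lem:bimatrix}
For all $c,C\geq1$ and $\xi\in(0,1)$ there is an $\eps>0$ with the following property.
Every network with at most $c$ agents per side and terms bounded by $C$ in absolute value yields a bimatrix game in which a player's actions are pairs (agent, action), and a player's payoffs are determined by the terms of that player's agents.
For every $\eps$-Nash equilibrium there is a $\xi$-stable profile such that each agent is chosen with probability at least $1/(2c)$, and its conditional distribution is within total variation distance $1/10$ of its strategy in the profile.
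\end{lemma}
\begin{proof}
Add dummy agents and number each side by $[c]$.
If Alice plays $(i,a)$ and Bob plays $(j,b)$, give each player $c$ times the term that their agent gets from this pair.
In addition, Bob pays $W$ to Alice if $i=j$.
Choose $W$ so that $\delta=(2cC+1)/W$ satisfies $4c^2C\delta\leq\xi$.

Suppose first that every action used is within $\xi/2$ of a best response, and let $\bar x,\bar y$ be the marginals on $[c]$.
Alice uses $i$ only if $\bar y_i\geq\max\bar y-\delta$, and Bob uses $i$ only if $\bar x_i\leq\min\bar x+\delta$.
If $\min\bar x=0$, then Bob avoids Alice's most likely index, so she avoids it too, which is absurd.
Hence Alice uses every index, and all $\bar y_i$ are within $\delta$ of $1/c$.
Then Bob uses every index, and the same holds for $\bar x$.
Up to an amount independent of $a$, the payoff of $(i,a)$ is therefore within $c^2C\delta\leq\xi/4$ of the payoff of $a$ in the network, and likewise for Bob.
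So the conditional distributions form a $\xi$-stable profile.

In an $\eps'$-Nash equilibrium, the actions that lose more than $\sqrt{\eps'}$ have total probability at most $\sqrt{\eps'}$ for each player.
After deleting them and renormalizing, every action used is within $\cO(W\sqrt{\eps'})$ of a best response.
For small enough $\eps'$ the previous paragraph applies, and the deletion changes marginals and conditional distributions as little as we like.
Finally, scale the payoffs into $[-1,1]$.
\end{proof}

From now on $\xi$ is a sufficiently small absolute constant with $1/\xi$ an integer, and all claims refer to an arbitrary $\xi$-stable profile.
A \emph{wire} is a function of one agent's action, with values in a metric space.
We use the discrete metric for words and bits, relative Hamming distance for windows, and the usual distance for numbers in the grid $\mathbb G=\{0,\xi,2\xi,\dots,1\}$.
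A wire \emph{carries $y$ up to $\alpha$} if every value that it takes with positive probability is within $\alpha$ of $y$.
For $\alpha=0$ we just say that it \emph{carries} $y$.

An agent \emph{copies} a wire on the other side by including a value $s$ in its action and paying the distance from $s$ to the wire.
If the wire carries a point $y$ of its value space up to $\alpha$, then choosing $y$ costs at most $\alpha$ and choosing $s$ costs at least $\dist(s,y)-\alpha$.
So the copy carries $y$ up to $2\alpha+\xi$.
A wire on the same side is copied through an extra agent, with error $4\alpha+3\xi$.
In the discrete metric, a carried value is copied exactly.

A \emph{gate} is an agent whose action is a tuple of copies; any function of this tuple is a new wire.
The bounds above hold for each copy separately, whatever the other input wires do.
Our gates copy at most $2\log m+\cO(1)$ bits, so they have $\cO(m^2)$ actions.
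A key is always held on $k$ separate word wires.

\paragraph{Looking up a record.}
Given wires for a subkey $w$ and a table $X$ of one of the players, we read the window as follows.
Four gates copy $w_1,\dots,w_4$.
A \emph{row agent}, on the side that knows $X$, plays $(i,a,u)\in[L]\times\Sigma^2\times\{0,1\}^L$, where $u$ is a guess for row $i$ of the window.
A \emph{column agent} on the other side plays $(j,b)\in[L]\times\Sigma^2$.
The row agent's payoff is
\[
  2\cdot1[a_1=g_i(w_1)]+2\cdot1[a_2=g_i(w_2)]+1\big[u_j=X_{(i,a),(j,b)}\big]-\frac1\xi\Big(1[i\in I]-\frac{|I|}{L}\Big).
\]
Here $I\subseteq[L]$ is the action of an \emph{inspector}, who receives the amount subtracted in the last term; this device is due to Alth\"ofer~\cite{Alt94}.
The column agent has the analogous payoff, with $w_3,w_4$ and its own inspector, and without the guessing term.
Finally, a \emph{window agent} plays $Y\in\{0,1\}^{L\times L}$ and pays the relative Hamming distance between row $i$ of $Y$ and $u$.
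Each of the auxiliary agents is placed opposite the row or column agent that it interacts with.

\begin{lemma}\label{lem:read}
If the input wires carry $w$, then the window agent carries the window of $w$ in $X$ up to $9\xi$.
\end{lemma}
\begin{proof}
Correcting a wrong word of $a$ or $b$ gains at least $1$, so all addresses played are correct.
Let $\theta$ be the total variation distance of $i$ from uniform.
The inspector can earn $\theta/\xi$, so the row agent earns at most $5-\theta/\xi+\xi$.
A uniform $i$ with correct addresses would earn at least $4$, and hence $\theta\leq\xi(1+2\xi)\leq2\xi$.
The same bound holds for $j$.

Every guess played is wrong with probability at most $\xi$ over $j$, so it is within relative distance $3\xi$ of the true row.
The true window $Y^*$ thus costs the window agent at most $3\xi$, while any $Y$ costs at least $\dist(Y,Y^*)-2\xi-3\xi$.
Stability gives $\dist(Y,Y^*)\leq9\xi$.
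\end{proof}

\begin{lemma}\label{lem:lookup}
There is a network of $\cO(1)$ agents, called a \emph{lookup}, with input wires for a key and output wires for two keys, a parity and a validity bit, that behaves as follows on clean instances.
If the input carries $v_t$ with $0\leq t\leq T$, then the outputs carry $v_{t-1}$, $v_{t+1}$, $t\bmod2$ and $1$.
If the input carries a key off the line, then the validity bit carries $0$.
\end{lemma}
\begin{proof}
Let the input carry $z$.
For each layer $\ell$, read the $K$ windows of $U^\ell$ and the $K$ windows of $V^\ell$.
One gate copies all of them, which takes $2KD\leq\log m$ bits, and applies $H$ to their sum.
Each copy has error at most $39\xi$, so the result $s$ always satisfies
\[
  \nrm{s+\phi_z(U^\ell+V^\ell)}_H\leq78K\xi<1/50 .
\]
For a pointer or parity layer, this gate decodes $s$ to a nearest value of $\Enc$.
The outcome is always correct when $z$ is on the line, and further gates assemble the pieces into words.

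For a check layer, a chain of $k$ gates computes $\tg_\ell(z)$ one factor at a time, using the discrete metric.
The gate of the layer copies the tag as well, and tests whether $\nrm{s+\tg_\ell(z)}_H\leq1/50$.
The validity bit is the AND of these tests.
On the line every test carries $1$.
Off the line some test carries $0$, because the instance is clean.
\end{proof}

\paragraph{A Brouwer function.}
Let $e_0,\dots,e_T$ be the standard basis of $\R^{T+1}$, with $e_t=e_0$ for $t<0$ and $e_t=e_T$ for $t>T$.
Put $\eta(s)=(1-|s|)_+$ and $\gamma(\tau)=\sum_{t\in\mathbb Z}\eta(\tau-t)e_t$.
We work on the truncated cone
\[
  \mathcal C=\{\rho\gamma(\tau):\ 0\leq\rho\leq2,\ 0\leq\tau\leq T\},
\]
which consists of the non-negative vectors of mass at most $2$ that are supported on two consecutive positions.
The mass $\rho$ will measure how firmly the agents agree on a place on the line.
Let $G(\rho)=\min(1,(4\rho-1)_+)$ and $S(\rho)=\max(-1,\min(1,4\rho-3))$.
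For $P=\rho\gamma(\tau)$ define
\begin{equation}\label{eq:f}
  f(P)=G(\rho)\,\gamma\big(\tau+S(\rho)\big)+\big(1-G(\rho)\big)\big(1-4(\rho-P_0)\big)_+\,e_0 .
\end{equation}
So $f$ moves forward at high mass, moves backward at intermediate mass, and restarts at low mass.
These three regimes follow Hirsch, Papadimitriou and Vavasis~\cite{HPV89}.

If both terms of~\eqref{eq:f} are nonzero, then $1/4<\rho<1/2$ and $P_0>0$.
In that case $\tau<1$ and $S(\rho)=-1$, so both terms are multiples of $e_0$.
Hence we always have $f(P)\in\mathcal C$ and $\nrm{f(P)}_1\leq1$.

\begin{lemma}\label{lem:brouwer}
If $P\in\mathcal C$ and $\nrm{f(P)-P}_1\leq\zeta:=1/100$, then $P_T\geq1-\zeta$.
\end{lemma}
\begin{proof}
Suppose that $\rho\leq1/2$.
Then $S(\rho)=-1$ and $G(\rho)\leq2\rho$, so $f(P)_s\leq2P_{s+1}$ for all $s\geq1$, where $P_{T+1}=0$.
If $P$ is supported on $\{t,t+1\}$, this gives $P_{t+1}\leq\zeta$, and also $P_t\leq3\zeta$ when $t\geq1$.
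Hence $\rho-P_0\leq4\zeta$, and $\nrm{f(P)}_1\geq1-16\zeta>\rho+\zeta$, a contradiction.

So $\rho>1/2$ and $\nrm{f(P)}_1=1$, which implies $|\rho-1|\leq\zeta$ and $S(\rho)\geq1-4\zeta$.
We have $f(P)=\gamma(\tau')$ with $\tau'=\min(T,\tau+S(\rho))$.
The distributions $\gamma(\tau)$ and $\gamma(\tau')$ live on three consecutive integers and have means $\tau$ and $\tau'$.
Therefore $\tau'-\tau\leq\nrm{\gamma(\tau')-\gamma(\tau)}_1\leq2\zeta<S(\rho)$.
This forces $\tau'=T$, that is, $f(P)=e_T$.
\end{proof}

\paragraph{Closing the loop.}
A point of $\mathcal C$ has at most one even and one odd position in its support.
We store it in two \emph{registers} $i\in\{0,1\}$.
Register $i$ consists of agents $(i,j)$, $j\in[k]$, on Alice's side, each of which plays a word and a weight $(a,r)\in\Sigma\times\mathbb G$.
The $k$ word wires form the key of the register.

With five lookups per register we build \emph{candidates} $(i,d)$ for $d\in\{-2,\dots,2\}$.
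Whenever register $i$ carries $v_t$, candidate $(i,d)$ carries the key $v_{t+d}$ and the parity stored in that key's record.
An eleventh candidate, called $*$, is the constant $v_0$ with parity $0$.
Using the lookups and word-by-word comparisons we also compute the following flags:
\begin{itemize}[itemsep=0mm]
\item $o_i\in\{0,1\}$ says whether the key of register $i$ is valid and has parity $i$;
\item $o_*\in\{0,1\}$ says whether the key of register $0$ is $v_0$;
\item $\chi$ is $1$ if the key of register $1$ equals candidate $(0,1)$, otherwise $-1$ if it equals candidate $(0,-1)$, and otherwise $0$.
\end{itemize}
One gate, the \emph{controller}, copies the flags and all $2k$ weights.
It computes a weight for each candidate in three steps, and rounds the results to $\mathbb G$.
\begin{enumerate}[label=(\alph*),itemsep=0mm]
\item Let $r_i$ be $o_i$ times the least weight in register $i$.
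\item If $\chi=0$, subtract $\min(r_0,r_1)$ from both $r_0$ and $r_1$.
\item With $\rho=r_0+r_1$, and with $w_{i,d}=0$ if $\rho=0$, output
\[
  w_{i,d}=G(\rho)\,\frac{r_i}{\rho}\,\eta\Big((-1)^i\chi\frac{r_{1-i}}{\rho}+S(\rho)-d\Big),
  \qquad
  w_*=\big(1-G(\rho)\big)\big(1-4(\rho-o_*r_0)\big)_+ .
\]
\end{enumerate}
For fixed flags these steps are $\cO(1)$-Lipschitz, because $G$ vanishes for $\rho\leq1/4$.

For each register agent $(i,j)$ and each candidate $\kappa$, a gate on Bob's side copies the weight, the parity and the $j$-th word $a_\kappa$ of that candidate.
Let $\tilde w_\kappa$ be the copied weight if the copied parity is $i$, and $0$ otherwise.
The payoff of agent $(i,j)$ for playing $(a,r)$ is
\begin{equation}\label{eq:register}
  -r^2+2r\sum_\kappa\tilde w_\kappa\big(2\cdot1[a_\kappa=a]-1\big).
\end{equation}
This is a variant of the quadratic imitation payoff~\cite{MT05,Rub16}, in which disagreement about the word drives the weight to zero.

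\begin{lemma}\label{lem:loop}
On a clean instance, register $0$ carries the key $v_T$ in every $\xi$-stable profile.
\end{lemma}
\begin{proof}
Put $\delta=\sqrt\xi$.
We first extract a point $P\in\mathcal C$ from the profile, then show that the controller computes $f(P)$, and finally show that $P$ is close to $f(P)$.

Let $M_{ij}(a)$ be the expectation of the sum in~\eqref{eq:register}.
For $a\neq a'$ we have $M_{ij}(a)+M_{ij}(a')\leq0$.
Let $z_i(j)$ be a word that maximizes $M_{ij}$, and let $r_{ij}$ be the point of $[0,1]$ nearest to the maximum value.
By strong concavity in $r$, an action $(a,r)$ loses at least $(r-r_{ij})^2-\xi^2$ against a best response.
So the weight wire carries $r_{ij}$ up to $2\delta$.
An action with $a\neq z_i(j)$ earns at most $-r^2$, while $r=0$ earns $0$, so it is played only if $r\leq\delta$.
Consequently register $i$ carries the key $z_i$ whenever $\min_jr_{ij}>3\delta$.

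Call register $i$ \emph{active} if $\min_jr_{ij}>3\delta$ and $z_i=v_{t_i}$ for some $t_i\in\{0,\dots,T\}$ of parity $i$.
Put $\bar r_i=\min_jr_{ij}$ if it is active, and $\bar r_i=0$ otherwise.
In every action played by the controller, step~(a) gives $\bar r_i+\cO(\delta)$.
Indeed, either the least weight is $\cO(\delta)$, or the register carries a key and $o_i$ is correct by Lemma~\ref{lem:lookup}.

Now apply steps~(b) and~(c) to $(\bar r_0,\bar r_1)$.
The flag $\chi$ affects the result only if both registers are active, and $o_*$ only if register $0$ is active; in those cases the flags are correct.
So we get the same weights $\bar w_\kappa$ for every action played, and the controller's outputs carry them up to $\cO(\delta)$.
Let $r_0,r_1$ be the values after step~(b), and put $P=\sum r_ie_{t_i}$, summing over the active registers.
Step~(b) ensures that $P=\rho\gamma(\tau)$ lies in $\mathcal C$, and $\tau-t_i=(-1)^i\chi r_{1-i}/\rho$ whenever $r_i>0$.
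Since then $|\tau-t_i+S(\rho)|\leq2$, comparing step~(c) with~\eqref{eq:f} gives
\begin{equation}\label{eq:sum}
  f(P)=\bar w_*e_0+\sum_{i\text{ active}}\ \sum_{d=-2}^2\bar w_{i,d}\,e_{t_i+d}.
\end{equation}

Write $f(P)=y_0e_{s_0}+y_1e_{s_1}$, where $s_0,s_1\in\{0,\dots,T\}$ are adjacent and $s_i$ has parity $i$.
The candidates of active registers carry the correct keys and parities.
Those of inactive registers may behave arbitrarily, but they have $\bar w_\kappa=0$.
So~\eqref{eq:sum} implies, for all $i$, $j$ and $a$,
\[
  M_{ij}(a)=y_i\big(2\cdot1[a=v_{s_i}(j)]-1\big)+\cO(\delta).
\]
In particular $r_{ij}=y_i+\cO(\delta)$.
If $y_i$ exceeds a suitable constant multiple of $\delta$, then register $i$ is active with $t_i=s_i$.
Otherwise $y_i$ and $\bar r_i$ are both $\cO(\delta)$.
Step~(b) subtracts nothing if both registers are in the first case, and $\cO(\delta)$ otherwise.
Altogether $\nrm{f(P)-P}_1=\cO(\delta)$.
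For small enough $\xi$, Lemma~\ref{lem:brouwer} gives $P_T>0$.
As $T$ is even, register $0$ is active and carries $v_T$.
\end{proof}

\begin{theorem}\label{thm:main}
There is a constant $\eps>0$ such that the following holds.
Every entanglement-assisted quantum protocol that finds an $\eps$-Nash equilibrium of each $n\times n$ bimatrix game with probability at least $2/3$ uses at least $n^2/2^{\cO(\sqrt{\log n})}$ qubits.
This remains true if every payoff has $\cO(1)$ bits.
\end{theorem}
\begin{proof}
The network has $\cO(1)$ agents and terms of size $\cO(1)$, so Lemma~\ref{lem:bimatrix} gives a game and an absolute constant $\eps$.
The row agents have $L2^Lm^2$ actions and all other agents have $\cO(m^2)$.
Let $m$ be the largest power of two for which each player has at most $n$ actions, and duplicate actions to get exactly $n$.
Then $m^2\geq n/2^{\cO(\sqrt{\log n})}$, so $T\geq n^2/2^{\cO(\sqrt{\log n})}$ by~\eqref{eq:T}.

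The tables occur only in the payoffs of row agents on the side that knows them.
Hence, given an instance of $\mu_1$, Alice can construct $A$ and Bob can construct $B$ without communication.
They run the protocol.
Alice then takes the most likely word of each agent of register $0$ under her strategy, and sends these $k\log m$ bits as the answer.
By Lemmas~\ref{lem:clean}, \ref{lem:bimatrix} and~\ref{lem:loop}, the answer is $v_T$ with probability at least $2/3-o(1)$.
The bound follows from Theorem~\ref{thm:line}.
For the last claim, round the payoffs to within $\eps/4$ and replace $\eps$ by $\eps/2$.
\end{proof}

\begin{corollary}\label{cor:oracles}
Let $\eps$ be as in Theorem~\ref{thm:main}.
Suppose a quantum algorithm accesses the game through unitaries on at most $w$ qubits, each determined in an arbitrary way by $A$ alone or by $B$ alone, together with their inverses and controlled versions.
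Then it needs $n^2/(w\,2^{\cO(\sqrt{\log n})})$ calls to find an $\eps$-Nash equilibrium with probability $2/3$.
The same holds if it only has to output one sample from $x$, for some $\eps$-Nash equilibrium $(x,y)$ determined by the game.
\end{corollary}
\begin{proof}
Alice runs the algorithm, and for each call that depends on $B$ she sends the relevant qubits to Bob, who applies the unitary and returns them~\cite{BCW98}.
For the second claim, Lemmas~\ref{lem:bimatrix} and~\ref{lem:loop} show that $\cO(1)$ samples from $x$ reveal $v_T$ with probability $2/3$.
\end{proof}

The dense oracle, the sparse oracle and the Gibbs samplers of~\cite{vAG19} all fit this description with polylogarithmic $w$, as long as the Gibbs sampler is applied to vectors of polylogarithmic description length.
So at constant precision each of them must be called $n^{2-o(1)}$ times to solve general-sum games.
Since an $n\times n$ matrix is $n$-sparse, the $\sqrt s$ dependence on the sparsity likewise cannot be replaced by anything better than $s^{2-o(1)}$.

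\end{document}
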